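# How Many Treatment Regimens Does Learning Require? A Sharp Bound for Unknown Patient Response Types

Claude

*Autonomous unpublished manuscript*

## A Size of a Near-Optimal Formulary

This section asks how many treatment regimens a decision maker (DM) needs while learning a patient's response type. With $K$ types, we show that the number required for accuracy $\varepsilon$ is $\varepsilon^{-(K-1)/2}$, up to logarithmic factors. A single decision with no learning already requires this many. The bound holds for every dose response, signal structure, discount rate and monitoring frequency.

The question comes from Negoescu et al. (2018). In their model the response is linear in the dose, and two regimens suffice: no treatment and full treatment. The same is true in Bolton & Harris (1999) and Cohen & Solan (2013) for a single agent. Appendices B and D of Negoescu et al. show that intermediate doses can become optimal once treatment affects the severity of events, or once the response is S-shaped. Convex costs have a similar effect in Moscarini & Smith (2001). Negoescu et al. simulate the cost of keeping only two doses in a simplified instance, and leave the general nonlinear model unsolved.

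We work with a model that covers these variants. The patient has a hidden, fixed type $\theta\in\{1,\dots,K\}$ and is in one of $m$ observed disease states. In state $s$, the DM chooses a regimen $a$ from a finite nonempty set $A_s$, and these sets are disjoint. A regimen may specify a dose, a combination of drugs, a test, or the time until the next visit.

Regimen $a$ yields expected reward $f_{a,\theta}$. With probability $\ell_{z,\theta}$, it then produces an outcome $z$ from a finite set (we suppress the dependence on $a$). The outcome contains everything that the DM observes, including the next state $s_z$. With the remaining probability
$$\ell_{\dagger,\theta}=1-\sum_z\ell_{z,\theta}\ \ge\ 1-\beta>0,$$
the process ends. This represents both discounting and type-dependent stopping events. Section C treats continuous doses, observations and time.

The *payoff vector* of a policy lists its expected total reward under each type. Let $D(s)\subset\mathbb R^K$ be the closed convex hull of the payoff vectors available from state $s$. The optimal value at prior $p$ is
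$$V(s,p)=\max_{v\in D(s)}p\cdot v .$$

**Assumption 1.** *We have $0\le V\le 1$. For some $H\ge1$, and for every type, policy and initial state, the payoff is at least $-H$ and the expected number of changes of disease state is at most $H$.*

The assumption only fixes units, since adding $c\,\ell_\dagger$ to every $f_a$ shifts all payoffs by $c$. If all payoffs are scaled to $[0,1]$, one can take $H=1$ for a bandit ($m=1$), and $H=m$ for a disease that never returns to an earlier state.

A *formulary* is a set of regimens containing at least one for each state. It is *$\varepsilon$-optimal* if, for every $(s,p)$, some policy that uses only these regimens earns at least $V(s,p)-\varepsilon$.

**Theorem 1.** *For each $K\ge2$ there are constants $c_K,C_K>0$ such that the following hold for all $m\ge 1$ and $\varepsilon\in(0,1)$.*

*(i) Every model satisfying Assumption 1 has an $\varepsilon$-optimal formulary of size at most*
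$$C_K\,m\,\varepsilon^{-(K-1)/2}\,\log^{10K}(2mH/\varepsilon). \tag{1}$$

*(ii) In some model with $H=1$, every $\varepsilon$-optimal formulary has size at least $c_K\,m\,\varepsilon^{-(K-1)/2}$. This remains true if the guarantee is required only at the uniform prior.*

The proof is in Section E. For a single decision, part (i) is the classical theorem on approximating convex bodies by polytopes (Dudley 1974, Bronshtein & Ivanov 1975). Applying that theorem within the Bellman equation incurs an error in every period. For payoffs in $[0,1]$, the resulting bound is of order $m\,[\varepsilon(1-\beta)]^{-(K-1)/2}$, which diverges as monitoring becomes continuous. The guarantees for belief grids (Lovejoy 1991, Pineau et al. 2003) also deteriorate as $\beta\to1$. Theorem 1 removes this dependence and keeps the exponent. We know of no earlier result that does both.

The model is also called a latent or multiple-environment Markov decision process. Kwon et al. (2021) study how to learn it, and Chatterjee et al. (2025) study the complexity of its value. Closer to our question, Zhou et al. (2025) and Zhou & Mannor (2025) reduce a large action set by collecting actions that are optimal in sampled environments. Our benchmark is the Bayes-optimal learning policy, which may depend on regimens that are best for no type but are informative or hedge between types.

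## B Logit Protocols

We next strengthen Theorem 1(i) by showing that the policy itself can be given by a short table.

A *protocol* consists of finitely many pages and entry points. Each page belongs to a disease state and tracks a subset of the types. While on a page, the DM holds a score $y$, which is a vector of log-odds for the tracked types. Row $j$ of the page lists a regimen $a_j$, an intercept $\alpha_j$ and a slope vector $\gamma_j$. The DM selects row $j$ with probability proportional to
$$\exp(\alpha_j+\gamma_j\cdot y)$$
and administers $a_j$. The row and the outcome then determine one of two instructions:

- *Continue:* add the outcome's log-likelihood ratios to $y$, and turn to a specified page that tracks the same types.
- *Restart:* go to a specified entry point, which names a page and a Gaussian law from which a new score is drawn.

In both cases the new page belongs to the new disease state. Each entry point defines a policy and hence a payoff vector. The *size* of a protocol is its total number of rows and entry points.

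**Theorem 2.** *Under Assumption 1, there is a protocol of size at most (1) with the following property. For every $(s,p)$, some entry point in state $s$ has a payoff vector $v$ with $p\cdot v\ge V(s,p)-\varepsilon$.*

Since one protocol serves all priors, it also gives guarantees that involve no prior. Define the regret under a type as the shortfall from the best payoff for that type.

**Corollary 1.** *(i) For every $v\in D(s)$, a suitable random choice of entry point earns at least $v_\theta-\varepsilon$ under every type $\theta$.*

*(ii) Let $m=1$, let $R>0$ be the minimax regret, and let $\bar R$ be the largest regret of any policy under any type. A protocol of size (1), with $H=\bar R/R$ and a random entry point, has regret at most $(1+\varepsilon)R$ under every type.*

*Proof.* The payoff vectors $v^i$ of the entry points in state $s$ satisfy $\min_p\max_i p\cdot(v^i-v)\ge-\varepsilon$. Part (i) follows from the minimax theorem. For (ii), rescale so that each payoff equals $1-\text{regret}/R$. A minimax payoff vector is then nonnegative, so Assumption 1 holds. Apply (i) to that vector. □

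## C Nonlinear Dose Response and Continuous Monitoring

Here we return to the continuous-time setting of Negoescu et al. (2018), allowing $K\ge2$ types and an arbitrary set of regimens. While a regimen is in use, the patient generates Brownian rewards, Poisson life events of varying severity, and a stopping event. All their parameters may depend arbitrarily on the regimen and the type. Rewards are discounted at rate $r>0$, and the payoffs of all policies are scaled to $[0,1]$.

Let $V^\Delta$ be the optimal value when treatment is reviewed every $\Delta$ time units. Halving $\Delta$ cannot lower it, since a review can be ignored. We define the value under continuous monitoring as $V^0=\lim_nV^{2^{-n}}$.

**Corollary 2.** *For every $\Delta\ge0$ and $k\ge2$, there is a set of at most $k$ regimens whose loss relative to $V^\Delta$, at every prior, is at most*
$$C_K\big(k^{-1}\log^{10K}k\big)^{2/(K-1)}.$$

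With responders and non-responders, $k$ doses thus lose at most $Ck^{-2}\log^{40}k$, where $C$ is an absolute constant. The dose-response curve need not be monotone or even continuous.

These results identify the exponent. We have not optimized the constants or the logarithms, and the bounds are not numerically useful for small $k$. The construction takes an optimal policy as input, so we make no claim about running time.

## D Construction of the Protocol

This section lays out the construction through five lemmas. Their purpose is to replace an error in every period by an error at only logarithmically many random times.

Let $d=K-1\ge1$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line. Set
$$L=L_0+\lceil\log(mH/\varepsilon)\rceil,\qquad \lambda=L^{-5},\qquad h=\varepsilon L^{-5},$$
where the integer $L_0$ depends only on $K$ and is chosen last, sufficiently large. In particular, $H/h\le e^{2L}$.

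We write $\circ$ for the coordinatewise product and $|\cdot|$ for the Euclidean norm. Vectors in $\mathbb R^d$ are given a zero $K$-th coordinate when needed. For a positive vector $x$, let $y(x)=(\log(x_\theta/x_K))_{\theta\le d}$. Two norms are *$\Gamma$-close* if each is at most $\Gamma$ times the other.

A *position* is a pair $\xi=(s,p)$. Fix an optimal regimen $a(\xi)$ at each position. It leads to $\xi_z=(s_z,p_z)$ with probability $\pi_z$, where
$$\pi_z=p\cdot\ell_z,\qquad p_z=p\circ\ell_z/\pi_z .$$
We call this the *optimal chain*. Define $\pi_\dagger$ and $p_\dagger$ in the same way. Sums over $z$ exclude $\dagger$ unless it is shown. Then
$$V(\xi)=p\cdot f_{a(\xi)}+\sum_z\pi_zV(\xi_z),\qquad \sum_{z,\dagger}\pi_z(p_z-p)=0. \tag{2}$$

The loss of $v\in D(s)$ at $\xi$ is $\delta_\xi(v)=V(\xi)-p\cdot v\ge0$. For $w\in\mathbb R^K$, define
$$\mathrm{Cap}(\xi)=\{v\in D(s):\delta_\xi(v)\le h\},$$
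$$N_\xi(w)=\max_{v,v'\in \mathrm{Cap}(\xi)}(p\circ w)\cdot(v-v'),\qquad \|w\|_\xi=\frac{N_\xi(w)}h+\frac{|w|}{\sqrt h}.$$
The norm $\|w\|_\xi$ is large if shifting the log-odds by $w$ matters to the choice among near-optimal policies. Let $B_\xi$ be its unit ball in $\mathbb R^d$.

**Lemma 1 (Local stability).** *Let $\xi=(s,p)$, and let $v^*\in D(s)$ have $\delta_\xi(v^*)=0$.*

*(i) For all $v\in D(s)$ and $w\in\mathbb R^K$,*
$$|(p\circ w)\cdot(v-v^*)|\le\|w\|_\xi\max\{h,\delta_\xi(v)\}.$$

*(ii) Let $\xi'=(s,p')$, where $p,p'$ are positive and $\|y(p')-y(p)\|_\xi\le\lambda$. Then the norms at $\xi$ and $\xi'$ are 2-close, and $\delta_{\xi'}(v)\le(1+C\lambda)\delta_\xi(v)+h$ for all $v\in D(s)$.*

The *window* is the set of positions with $\min_\theta p_\theta\ge e^{-3L}$. Outside it, some type is negligible and induction on $K$ applies.

**Lemma 2 (Few cells).** *The window can be partitioned into $n\le Cm\,\varepsilon^{-d/2}L^{8.5d}$ cells. Cell $i$ contains a center $\xi_i=(s_i,p_i)$, and each of its positions $\xi=(s,p)$ satisfies*
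$$s=s_i,\qquad\|y(p)-y(p_i)\|_{\xi_i}\le\lambda,\qquad \|y(p)-y(p_i)\|_{\xi}\le\lambda .$$

These two lemmas adapt the method of cap coverings and polar volumes (Bárány & Larman 1988, Arya et al. 2012). The next lemma connects this geometry to learning.

**Lemma 3 (Caps shrink on average).** *For every $\xi$ and $w$, we have $\sum_z\pi_z\|w\|_{\xi_z}\le\|w\|_\xi$.*

As a result, the norm can change substantially only a few times, however many cells the belief crosses. To state this, fix a maximal family of Euclidean norms $|\cdot|_E$ on $\mathbb R^d$ of which no two are 2-close. We call its members *shapes*. Every norm on $\mathbb R^d$ is $\sqrt d$-close to a Euclidean norm (John 1948). So each center has a shape $E(i)$ that is $2\sqrt d$-close to $\|\cdot\|_{\xi_i}$.

For a constant $\Gamma\ge2\sqrt d$, let $R_E$ be the set of window positions whose norm on $\mathbb R^d$ is $\Gamma$-close to $E$. An *episode from center $i$* runs the optimal chain from $\xi_i$ until it ends or leaves $R_{E(i)}$. If it leaves to a position in cell $j$, the next episode starts from $\xi_j$. Otherwise there are no further episodes.

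**Lemma 4 (Few episodes).** *One can choose $\Gamma$, depending only on $K$, so that the expected number of episodes from any center is at most $CL$. The probability of more than $L^3$ episodes is then at most $h/(2H)$.*

Fix this $\Gamma$, and let $n_E$ be the number of cells that meet $R_E$. The last lemma reproduces whole episodes with few rows.

**Lemma 5 (Compression).** *Fix a shape $E$ and weights $\mu_i\ge0$ on the centers with $E(i)=E$. Suppose that a protocol is given with an entry point in every state. Suppose also that each position $\zeta\notin R_E$ is assigned an entry point in its state, with payoff vector $v(\zeta)$.*

*Then one can add at most $Cn_EL^d$ rows and entry points, leaving the old ones unchanged, so that each of these centers has a new entry point with payoff vector $v^i$, and*
$$(1-CL^{-4})\sum_i\mu_i\,\delta_{\xi_i}(v^i)\le\sum_i\mu_i\Big(\mathbb E_i\big[\delta_\zeta(v(\zeta))\big]+3h\Big).$$
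*Here $\zeta$ is the exit position of an episode from center $i$, and the loss counts as zero if the chain ends first.*

The proof combines three familiar tools: mollification of a control problem (Krylov 2000), reduction of a measure to few atoms with the same moments (see Bayer & Teichmann 2006), and recovery of a randomized policy from an occupation measure (see Altman 1999). They work together because Bayes' rule translates the log-odds, and translations commute with Gaussian smoothing.

**Algorithm 1: Protocol Construction**

*Data:* the model, its optimal chain, and $\varepsilon$.

*Result:* a protocol as in Theorem 2.

1. For each type, recursively build a protocol of accuracy $\varepsilon/16$ for the model without that type. Call these the *boundary protocols*.
2. Let $I$ be the set of all centers. While $I$ is nonempty, repeat the following round.
   - (a) Start the episodes from a uniformly chosen center in $I$. Let $\mu_{k,i}$ be the probability that episode $k$ occurs and starts from center $i$.
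   - (b) For $k=L^3,\dots,1$, build layer $k$ by applying Lemma 5 to each shape, with weights $\mu_{k,i}$. Send exits into cell $j$ to the entry point for $j$ in layer $k+1$. Send exits from the window to the boundary protocols.
   - (c) Remove from $I$ every center at which its layer-1 entry point has loss at most $\varepsilon/2$.

Layer $L^3+1$ consists of arbitrary boundary entry points in the appropriate states.

## E Proofs

*Note:* Every $v\in D(s)$ has coordinates at most 1. If $v\in\mathrm{Cap}(\xi)$, then $\sum_\theta p_\theta(1-v_\theta)\le 1+h\le2$. Hence
$$|p\circ v|\le3,\qquad N_\xi(w)\le4|w|,\qquad \frac{|w|}{\sqrt h}\le\|w\|_\xi\le\frac{5|w|}h. \tag{3}$$

**Proof of Lemma 1.** (i) By convexity, $v^*+h(v-v^*)/\max\{h,\delta_\xi(v)\}$ lies in $\mathrm{Cap}(\xi)$, as does $v^*$. The claim follows from $N_\xi(w)\le h\|w\|_\xi$.

(ii) Let $w=y(p')-y(p)$, so that $|w|\le\lambda\sqrt h$. Then $p'=p\circ(\mathbf 1+u)$, where
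$$u=w-(p\cdot w)\mathbf 1+O(|w|^2).$$
Since $N_\xi(\mathbf 1)\le h$, we have $\|\mathbf 1\|_\xi\le C/\sqrt h$. With (3), this gives $t:=\|u\|_\xi\le C\lambda\le1/8$.

By (i), $p'\cdot(v-v^*)\le-\delta_\xi(v)+t\max\{h,\delta_\xi(v)\}\le th$ for all $v\in D(s)$. Hence $0\le\delta_{\xi'}(v^*)\le th$. The identity
$$\delta_{\xi'}(v)=\delta_{\xi'}(v^*)+\delta_\xi(v)-(p\circ u)\cdot(v-v^*)$$
now yields
$$\delta_\xi(v)-t\max\{h,\delta_\xi(v)\}\le\delta_{\xi'}(v)\le(1+t)\delta_\xi(v)+2th .$$
This proves the loss bound. It also shows that a vector in either cap has loss at most $2h$ at the other position.

The set of vectors with loss at most $2h$ is at most twice as wide as the cap in any direction, because shrinking it by half toward an optimal vector maps it into the cap. Since $p'\circ w'=p\circ(w'+u\circ w')$, every $w'\in\mathbb R^K$ satisfies
$$N_{\xi'}(w')\le2N_\xi(w'+u\circ w'),\qquad N_\xi(w'+u\circ w')\le2N_{\xi'}(w').$$
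Finally, $N_\xi(u\circ w')\le4|u||w'|\le\frac12\sqrt h\,|w'|$. The triangle inequality shows that the norms are 2-close. □

**Proof of Lemma 2.** Fix a state $s$, and identify positive beliefs with their log-odds $y$. Let $X_y\subset\mathbb R^d$ be the projection of $\{p\circ v:v\in\mathrm{Cap}(s,p)\}$ onto the first $d$ coordinates, enlarged by a ball of radius $\sqrt h/2$. Its width function is $h\|\cdot\|_y$. Thus $X_y-X_y=hB_y^\circ$, where $B_y^\circ$ is the polar body of $B_y$.

Every convex body $X\subset\mathbb R^d$ satisfies $\mathrm{vol}(X-X)\le4^d\,\mathrm{vol}(X)$ (Rogers & Shephard 1957). John's theorem gives $\mathrm{vol}(B_y)\,\mathrm{vol}(B_y^\circ)\ge1/C$. Therefore
$$\mathrm{vol}(X_y)\ge\frac{h^d}{C\,\mathrm{vol}(B_y)}. \tag{4}$$

We next show that every unit cube $Q$ satisfies
$$\int_Q\mathrm{vol}(X_y)\,dy\le Ch^{d/2}. \tag{5}$$
Take $y,y'\in Q$ with beliefs $p,p'$, and put $w=y'-y$. Let $g\in X_y$ and $g'\in X_{y'}$ arise from cap vectors $v$ and $v'$. Near-optimality gives
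$$p\cdot(v'-v)\le h,\qquad (p\circ e^w)\cdot(v'-v)\ge-Ch .$$
The coordinates of $p$ and $p'$ are comparable, so (3) gives $|p\circ(v'-v)|\le C$. Expanding $e^w$, we obtain $(p\circ w)\cdot(v'-v)\ge-C(h+|w|^2)$.

Also, $g'-g$ differs from the projection of $p\circ(v'-v)$ by at most $C|w|+\sqrt h$. Hence there is a constant $C_1>0$ with
$$(g'-g)\cdot w\ge-C_1(h+|w|^2).$$
Following Minty (1962), apply the volume-preserving map $(y,g)\mapsto(y,g+2C_1y)$ to the compact set $\{(y,g):y\in Q,\ g\in X_y\}$. The new second coordinate ranges over a set of diameter at most $C$. If two points share it, then $g'-g=-2C_1w$, and the last inequality gives $|w|^2\le h$. Fubini's theorem proves (5).

Now consider window points $y_i$ for which the sets $y_i+(\lambda/8)B_{y_i}$ are disjoint. By (4) and Lemma 1(ii), each set contributes at least $\lambda^dh^d/C$ to $\int\mathrm{vol}(X_y)\,dy$. These sets lie in $CL^d$ unit cubes. By (5), their number is at most
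$$CL^d\lambda^{-d}h^{-d/2}=C\varepsilon^{-d/2}L^{8.5d}.$$

Take a maximal such family as the centers. For any window point $y$, the set $y+(\lambda/8)B_y$ meets some $y_i+(\lambda/8)B_{y_i}$. Comparing both norms with the norm at a common point shows that they are 4-close. So $y-y_i$ has length at most $5\lambda/8$ in both. Assign $y$ to one such center, and each center to itself. Summing over states completes the proof. □

**Proof of Lemma 3.** For each $z$ with $\pi_z>0$, choose $v_z,v'_z\in\mathrm{Cap}(\xi_z)$ attaining $N_{\xi_z}(w)$. For the other outcomes, choose any vectors in $D(s_z)$. The vectors
$$v=f_{a(\xi)}+\sum_z\ell_z\circ v_z,\qquad v'=f_{a(\xi)}+\sum_z\ell_z\circ v'_z$$
belong to $D(s)$. By (2), $\delta_\xi(v)=\sum_z\pi_z\delta_{\xi_z}(v_z)\le h$, and likewise for $v'$. Hence
$$N_\xi(w)\ge(p\circ w)\cdot(v-v')=\sum_z\pi_zN_{\xi_z}(w).$$
Since $\sum_z\pi_z\le1$, the same inequality holds for the norms. □

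**Proof of Lemma 4.** Until $\Gamma$ is chosen, the constants in this proof do not depend on it. Let $B_0$ be the Euclidean ball of radius $\sqrt h$. Give center $i$ the potential
$$\psi_i=\log\Gamma+\log\frac{\mathrm{vol}(B_0)}{\mathrm{vol}(B_{\xi_i})}.$$
By (3), $\log\Gamma\le\psi_i\le\log\Gamma+CL$. Set the potential to zero once the episodes have finished.

Consider an episode from center $i$, with shape $E=E(i)$ and exit position $\zeta$. Let $Y$ and $Y'$ be the maximum and minimum of $\|w\|_\zeta$ over $|w|_E=1$. Set $Y=0$ if the chain ends first. For an $E$-orthonormal basis $w_1,\dots,w_d$, Lemma 3 and optional stopping give
$$\mathbb E[Y]\le\sum_k\|w_k\|_{\xi_i}\le2d^{3/2}.$$

Suppose that the next episode starts from center $j$. The ball $B_\zeta$ contains an $E$-ball of radius $1/Y$ and a centered segment of $E$-length $2/Y'$. Also, $B_{\xi_j}\supset\frac12B_\zeta$, and $B_{\xi_i}$ lies in an $E$-ball of radius $2\sqrt d$. Comparing volumes gives
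$$\psi_j-\psi_i\le C+(d-1)\log Y+\log Y'.$$
Here $\zeta$ is in the window but not in $R_E$, so $Y\le\Gamma$ implies $Y'<1/\Gamma$.

If there is no next episode, the potential falls by at least $\log\Gamma$. In all cases, its change is therefore at most
$$C+dY-\mathbb 1\{Y\le\Gamma\}\log\Gamma .$$
By Markov's inequality, the expected change is at most $C-(1-C/\Gamma)\log\Gamma$. Choose $\Gamma$ so that this is at most $-1$. Since the potential is nonnegative, the expected number of episodes is at most $\max_i\psi_i\le CL$.

From any center, the episodes thus finish within $\lceil2CL\rceil$ further episodes with probability at least $1/2$. Iterating, the probability of more than $L^3$ episodes is at most $e^{-L^2/C}\le h/(2H)$. □

**Proof of Lemma 5.** We may assume that some center has shape $E$. Choose a linear map $M$ with $|M\tau|_E=|\tau|$ for all $\tau\in\mathbb R^d$. Since $R_E$ is nonempty, (3) gives
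$$\frac h{5\Gamma}|\tau|\le|M\tau|\le\Gamma\sqrt h\,|\tau|. \tag{6}$$
Let $g$ be standard normal in $\mathbb R^d$, and set
$$G=\lambda Mg,\qquad b_\theta=\tfrac12\mathrm{Var}(G_\theta),\qquad c=e^{G-b}\in\mathbb R^K .$$
Then $c_K=1$ and $\mathbb E[c]=\mathbf 1$.

Call a measurable function $U(s,x)$ of positive vectors $x$ *admissible* if it is homogeneous of degree one in $x$ and $|U(s,x)|\le H\sum_\theta x_\theta$. Write $TU(s,x)=\mathbb E[U(s,x\circ c)]$.

For $\xi=(s,p)\in R_E$, call an outcome $z$ of $a(\xi)$ *internal* if $\xi_z\in R_E$, and an *exit* otherwise. Outcomes of probability zero are ignored. Define
$$\Lambda_\xi(\phi)=\sum_{z\text{ internal}}\pi_z\phi(\xi_z)-\phi(\xi),\qquad r_\xi=p\cdot f_{a(\xi)}+\sum_{z\text{ exit}}\pi_z\,p_z\cdot v(\xi_z),$$
$$\kappa_\xi=\sum_{z,\dagger}\pi_z|p_z-p|^2+\mathbb P_\xi(\text{the step ends the chain, exits, or changes the state}).$$

*Step 1: A finite-dimensional approximation.* We construct a vector space $\mathcal F$ of dimension at most $Cn_EL^d$, and linear functionals $\tilde\Lambda_\xi$ on it, with the following property. For every admissible $U$, there is $F\in\mathcal F$ such that
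$$|\Lambda_\xi(TU)-\tilde\Lambda_\xi(F)|\le\frac h{6H}\,\kappa_\xi\qquad\text{for all }\xi\in R_E. \tag{7}$$
Neither $\mathcal F$ nor the functionals will depend on $U$.

For each cell $i$ that meets $R_E$, let $\mathcal N_i$ be the set of beliefs with $y(p)=y(p_i)+\lambda M\tau$ and $|\tau|\le\Gamma+1$. By Lemma 2, the positions of $R_E$ in this cell have $|\tau|\le\Gamma$. On $\mathcal N_i$,
$$TU(s_i,p)=\frac{\Phi(\tau)}{p_i\cdot e^{\lambda M\tau}},\qquad \Phi(\tau)=\int U\big(s_i,p_i\circ e^{\lambda Mg-b}\big)\frac{e^{-|g-\tau|^2/2}}{(2\pi)^{d/2}}\,dg .$$
The factor $U$ in the integral is at most $He^{|g|}$ in absolute value. Hence $\Phi$ extends to an entire function, bounded by $CH$ on the complex polydisc of radius $8(\Gamma+1)$. By Cauchy's estimates, its Taylor polynomial of degree $J$ approximates it, with two derivatives, to within $CH2^{-J}$ on $|\tau|\le\Gamma+1$.

Beliefs in $\mathcal N_i$ have coordinates at least $e^{-3L}/C$. By (6), both $\tau$ and $1/(p_i\cdot e^{\lambda M\tau})$, viewed as functions of $p$, have derivatives up to order two bounded by $e^{CL}$. In particular, there is $\rho=e^{-CL}$ such that $\mathcal N_i$ contains all beliefs within distance $\rho$ of any position of $R_E$ in cell $i$.

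Let $\mathcal F_i$ consist of the polynomials in $\tau$ of degree at most $J$, divided by $p_i\cdot e^{\lambda M\tau}$. We have found $F_i\in\mathcal F_i$ such that $e_i=TU(s_i,\cdot)-F_i$ and its first two derivatives in $p$ are bounded on $\mathcal N_i$ by
$$\eta=e^{CL}2^{-J}.$$
Put $\mathcal F=\bigoplus_i\mathcal F_i$.

Let $\xi\in R_E$ lie in cell $i$. Call an internal outcome *near* if $s_z=s$ and $|p_z-p|\le\rho$. Writing $i(z)$ for the cell of $\xi_z$, define
$$\tilde\Lambda_\xi(F)=\sum_{z\text{ near}}\pi_zF_i(p_z)+\sum_{\substack{z\text{ internal}\\ \text{not near}}}\pi_zF_{i(z)}(p_z)-F_i(p).$$
The total probability $q$ of all outcomes that are not near, including $\dagger$, is at most $\kappa_\xi/\rho^2$. By (2), $|\sum_{z\text{ near}}\pi_z(p_z-p)|\le2q$. Expanding $e_i$ to second order at $p$ therefore gives
$$|\Lambda_\xi(TU)-\tilde\Lambda_\xi(F)|\le\Big|\sum_{z\text{ near}}\pi_ze_i(p_z)-e_i(p)\Big|+\eta q\le C\eta\,(q+\kappa_\xi).$$
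Taking $J$ to be a sufficiently large constant multiple of $L$ proves (7).

*Step 2: Reducing the occupation measure.* Let $\nu(\xi)$ be the expected number of visits to $\xi\in R_E$ during an episode, summed over the starting centers with weights $\mu_i$. This measure is finite and has countable support. Write $|\mu|=\sum_i\mu_i$. For bounded $\phi$,
$$\sum_\xi\nu(\xi)\Lambda_\xi(\phi)=-\sum_i\mu_i\phi(\xi_i),\qquad \sum_\xi\nu(\xi)\kappa_\xi\le3H|\mu|. \tag{8}$$
The equality follows by telescoping. For the inequality, the belief is a martingale by (2), so its expected quadratic variation is at most 1. An episode finishes once, and it has at most $H$ state changes in expectation.

By (2), $r_\xi=-\Lambda_\xi(V)-\sum_{z\text{ exit}}\pi_z\delta_{\xi_z}(v(\xi_z))$. Hence
$$\sum_\xi\nu(\xi)r_\xi=\sum_i\mu_i\Big(V(\xi_i)-\mathbb E_i\big[\delta_\zeta(v(\zeta))\big]\Big). \tag{9}$$

The mean of a bounded random vector in $\mathbb R^k$ lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of at most $k+1$ of them. We apply this to $(\tilde\Lambda_\xi,\kappa_\xi,r_\xi)\in\mathcal F^*\times\mathbb R^2$. The result is a nonnegative measure $\nu'$, supported on at most $\dim\mathcal F+3$ positions, that gives these three quantities the same integrals as $\nu$ does.

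By (7) and (8), every admissible $U$ then satisfies
$$\Big|\sum_\xi\nu'(\xi)\Lambda_\xi(TU)+\sum_i\mu_i\,TU(\xi_i)\Big|\le h|\mu|. \tag{10}$$

*Step 3: Building the pages.* Create one page, tracking all $K$ types, for each state that occurs in $R_E$. Each atom $\xi=(s,p)$ of $\nu'$ gives a row on page $s$, with regimen $a(\xi)$. At score $y$, select this row with probability proportional to
$$\omega_\xi(y)=\nu'(\xi)\,p_K\,\varphi\big(y-y(p)+b\big),$$
where $\varphi$ is the density of $G$. The quadratic term in $y$ is common to all rows and cancels, so this is a logit rule.

After an outcome that is internal for $\xi$, continue to page $s_z$. The log-likelihood ratios are finite because $p_z$ is positive. After an exit, restart at the entry point assigned to $\xi_z$. Outcomes of probability zero receive arbitrary restarts. A page with no atom receives one arbitrary row that always restarts.

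Let $\bar v(s,y)\in D(s)$ be the payoff vector obtained from page $s$ with score $y$. The function
$$U(s,x)=x\cdot\bar v(s,y(x))$$
is admissible. Conditioning on the first step shows that, at $x=(e^{y_1},\dots,e^{y_d},1)$,
$$\sum_{\xi\text{ on page }s}\omega_\xi(y)\Big[x\cdot f_{a(\xi)}+\sum_{z\text{ internal}}U(s_z,x\circ\ell_z)+\sum_{z\text{ exit}}(x\circ\ell_z)\cdot v(\xi_z)-U(s,x)\Big]=0 .$$
Each bracket is homogeneous of degree one in $x$. Its integral against $\omega_\xi(y)\,dy$ therefore equals $\nu'(\xi)$ times its expectation at $x=p\circ c$. Multiplication by $c$ commutes with multiplication by $\ell_z$, and $\mathbb E[c]=\mathbf 1$. Integrating and summing over pages thus gives the exact identity
$$\sum_\xi\nu'(\xi)\big[r_\xi+\Lambda_\xi(TU)\big]=0 .$$
The function $U$ depends on $\nu'$, but (10) holds for all admissible functions at once. Combining the identity with (9) and (10), we obtain
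$$\sum_i\mu_i\big(V(\xi_i)-TU(\xi_i)\big)\le\sum_i\mu_i\Big(\mathbb E_i\big[\delta_\zeta(v(\zeta))\big]+h\Big). \tag{11}$$

*Step 4: The entry points.* The entry point for center $i$ draws $c$ independently of the patient's type. It opens page $s_i$ with the Gaussian score $y(p_i\circ c)$. Write $v^c=\bar v(s_i,y(p_i\circ c))$, so that $v^i=\mathbb E[v^c]$. If $v^*$ is optimal at $\xi_i$, then
$$V(\xi_i)-TU(\xi_i)=\delta_{\xi_i}(v^i)+\mathbb E\big[(p_i\circ(c-\mathbf 1))\cdot(v^*-v^c)\big].$$

On the event $|g|\le L$, (6) gives $|c-\mathbf 1-G|\le C\lambda^2L^2h$. By (3),
$$\|c-\mathbf 1\|_{\xi_i}\le\Gamma\lambda L+C\lambda^2L^2\le CL^{-4}.$$
By Lemma 1(i), this event contributes at least $-CL^{-4}(h+\delta_{\xi_i}(v^i))$ to the expectation. Its complement contributes at least $-CHe^{-L^2/4}\ge-h$. Therefore
$$V(\xi_i)-TU(\xi_i)\ge(1-CL^{-4})\,\delta_{\xi_i}(v^i)-2h .$$
Together with (11), this is the stated inequality. We have added at most $\dim\mathcal F+3+2n_E\le Cn_EL^d$ rows and entry points. □

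**Proof of Theorem 2.** We use induction on $K$. For $K=1$, an optimal stationary policy is a protocol of size $2m$. For $K\ge2$, run Algorithm 1. Deleting a type preserves Assumption 1, so the boundary protocols exist. Their total size is within the bound (1).

*Positions outside the window.* Suppose that $p_\theta<e^{-3L}$. Use the boundary entry point for the prior conditioned on the type not being $\theta$. Its loss is at most $\varepsilon/16$ conditional on that event, and at most $2H$ under type $\theta$. Its loss at $(s,p)$ is thus at most $\varepsilon/16+h$. This is also the assignment used in step 2(b).

*Accuracy of one round.* Let $v^{k,i}$ be the payoff vector of the entry point for center $i$ in layer $k$, and put
$$e_k=\sum_i\mu_{k,i}\,\delta_{\xi_i}(v^{k,i}).$$
Let $o_k$ be the probability that episode $k$ occurs and exits the window. Then $\sum_ko_k\le1$.

Sum Lemma 5 over the shapes, and apply Lemma 1(ii) to each exit into a cell. For some $t\le CL^{-4}$, this gives
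$$(1-t)e_k\le(1+t)e_{k+1}+(\varepsilon/16+h)\,o_k+4h .$$
Every loss is at most $2H$, so Lemma 4 gives $e_{L^3+1}\le h$. For large $L_0$ we have $\big(\frac{1+t}{1-t}\big)^{L^3}\le2$, and hence
$$e_1\le2\big(\varepsilon/16+2h+4hL^3\big)\le\varepsilon/4 .$$

Losses are nonnegative, so at least half of the centers in $I$ are removed in each round. The algorithm therefore stops after at most $1+\log_2n\le CL$ rounds. Every center then has an entry point with loss at most $\varepsilon/2$. By Lemma 1(ii), that entry point has loss at most $\varepsilon$ throughout the cell.

*Size.* If cell $i$ meets $R_E$, then $E$ is $2\Gamma$-close to $\|\cdot\|_{\xi_i}$, and so $4\Gamma\sqrt d$-close to $E(i)$. In coordinates that make $E(i)$ the standard norm, all such Euclidean norms lie in a fixed compact set. No two shapes are 2-close, so at most $C$ shapes lie in this set. Thus $\sum_En_E\le Cn$.

Each layer therefore has size at most $CnL^d$. There are $L^3$ layers per round and at most $CL$ rounds. By Lemma 2, their total size is at most
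$$Cm\,\varepsilon^{-d/2}L^{9.5d+4}\le C_K\,m\,\varepsilon^{-(K-1)/2}\log^{10K}(2mH/\varepsilon).\qquad\square$$

**Proof of Theorem 1.** For (i), take the regimens that appear in the protocol of Theorem 2.

For (ii), every formulary has at least $m$ regimens, so we may assume $\varepsilon<1/8$. Let $k$ be the largest integer with $1/(8k^2)>\varepsilon$. Let $Q$ be the set of beliefs whose coordinates are multiples of $1/k$. Then $|Q|\ge k^d/d!\ge\varepsilon^{-d/2}/C$.

In each state, offer one regimen for each $q\in Q$, with reward
$$f_{q,\theta}=\tfrac12-\tfrac14|\mathbf e_\theta-q|^2,$$
where $\mathbf e_\theta$ is the $\theta$-th unit vector. Every regimen leaves the state unchanged and produces outcome $z\in Q$ with probability $\ell_{z,\theta}=Kz_\theta/(2|Q|)$. By symmetry these probabilities sum to $1/2$. Since $0\le f_{q,\theta}\le1/2$, all payoffs lie in $[0,1]$.

The information received does not depend on the regimen. At belief $p$, the expected reward of regimen $q$ is a function of $p$ minus $|p-q|^2/4$. An optimal policy therefore chooses a nearest $q$ in every period.

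Starting from the uniform prior, the second period occurs with probability $1/2$, and the belief is then uniform on $Q$. Distinct points of $Q$ have squared distance at least $2/k^2$. A formulary that omits at least half of the regimens of some state thus loses, from that state, at least
$$\frac12\cdot\frac12\cdot\frac14\cdot\frac2{k^2}=\frac1{8k^2}>\varepsilon .$$
Hence at least $m|Q|/2$ regimens are needed. □

**Proof of Corollary 2.** Extend each $V^\Delta$ homogeneously to nonnegative vectors. It is a supremum of linear functions with coefficients in $[0,1]$, and hence is 1-Lipschitz in the $\ell^1$ norm. The convergence $V^{2^{-n}}\to V^0$ is therefore uniform over priors, and it suffices to treat $\Delta>0$.

Let $f_a$ be the expected discounted reward over one interval, including any terminal reward. For each type, take the law of the observations on the event of no stopping, multiplied by $\beta=e^{-r\Delta}$. Write these $K$ measures as $\ell(z)\,\chi(dz)$, where $\chi$ is their sum, so that $\ell(z)\in[0,1]^K$. The Bellman equation is
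$$V^\Delta(p)=\sup_a\Big\{p\cdot f_a+\int V^\Delta(p\circ\ell(z))\,\chi(dz)\Big\}.$$

Fix $\eta>0$. Each function in braces is the best value among policies that begin with $a$, so it is also 1-Lipschitz. Finitely many regimens therefore attain the supremum to within $\eta$ at all priors. For each of them, group the outcomes into finitely many bins on which every coordinate of $\ell$ varies by at most $\eta$. Observing only the bin changes the integral by at most $K\eta$.

Thus $V^\Delta$ solves the Bellman equation of a finite model to within $(K+1)\eta$. By contraction, the value of that model is within $(K+1)\eta/(1-\beta)$ of $V^\Delta$, and this can be made arbitrarily small. Its policies are feasible in the original model, so it satisfies Assumption 1 with $m=H=1$.

The bound (1) depends on neither $\eta$ nor $\Delta$. Hence $C\varepsilon^{-d/2}\log^{10K}(2/\varepsilon)$ regimens suffice for loss $\varepsilon$. Solving for $\varepsilon$ in terms of $k$ gives the claim. □
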